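\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem,caption,float}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\bb}{\mathcal{B}}
\newcommand{\hpsi}{\widehat{\psi}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\VL}{\mathbf{L}}
\newcommand{\VK}{\mathbf{K}}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Monte Carlo wavelets with bounded redundancy:\\ exact Parseval frames, localization and Besov spaces}
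\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that one sequence of independent samples discretizes the Tikhonov wavelets of a reproducing kernel Hilbert space into an exact Parseval frame of the whole space. There is one wavelet per sample, and it is computed without knowledge of the domain or of the sampling distribution. We then prove that localization passes from the continuous wavelets to the discrete ones. This remains true at bounded redundancy, where the empirical integral operator does not concentrate. As a result, the coefficients of each $L^p$ signal almost surely determine its Besov regularity, with no logarithmic loss, and its expansion converges unconditionally. On manifolds, one realization serves all signals at once if and only if the redundancy grows at least logarithmically.
\end{abstract}

\section{Introduction}

Discrete wavelets are usually extracted from continuous ones along well separated nets, designed for the domain at hand \cite{FR,CKP}. Every bounded continuous frame can be sampled to a discrete one \cite{FS}, but tightness is lost in general; see \cite{WZ} for recent nearly tight systems on manifolds. Kereta, Vigogna, Naumova, Rosasco and De Vito \cite{MCW} proposed to use independent samples in place of nets, and to filter a reproducing kernel through the empirical integral operator. Their Monte Carlo wavelets need no geometric information and are tight, but they span only a finite-dimensional space. The sequel \cite{MCW2} presents this loss of resolution as the price of tightness. It also leaves open whether such wavelets are localized, represent $L^p$ smoothness spaces, or give sparse expansions.

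We show that completeness, tightness and all of these properties can be had together. Here is a special case. Draw $x_1,x_2,\dots$ from an unknown density, bounded above and below, on an unknown closed $d$-dimensional submanifold of a Euclidean space. Take the Cholesky factorization
\[
 \big(e^{-|x_i-x_k|}\big)_{i,k}+\diag\big(i^{-1/d}\big)=\VL\VL^\top,
 \qquad\text{and set}\qquad (c_n)_n=\VL^{-1}\big(f(x_n)\big)_n .
\]
Almost surely, the $c_n$ are the coefficients of $f$ in a Parseval frame of the whole kernel space, whose $n$-th element is localized around $x_n$ at scale $n^{-1/d}$. Moreover, for $1<p<\infty$, $0<\sigma<d+1$ and each $f\in L^p$, almost surely
\[
 f\in B^\sigma_{p,p}\quad\Longleftrightarrow\quad \sum_n \frac1n\,\big|n^{(\sigma-1/2)/d}\,c_n\big|^p<\infty .
\]

The difficulty lies in the scale $n^{-1/d}$. It gives boundedly many wavelets per cell at each resolution, as in a wavelet basis. But at this scale the samples have arbitrarily large holes and clusters. Hence the regularized empirical operator is not comparable to its mean, and the concentration argument of \cite{MCW,MCW2} is unavailable. Our key result, Theorem \ref{thm:loc}, is a Wiener lemma for this situation. We keep the samples inside a ball, use the true measure outside, and invert the resulting operator with polynomial control. A self-improving inequality then removes the modification.

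The algebra of the construction is classical. It is the recursion of the Kalman filter, and a regularized form of the Newton basis \cite{MS}. Parseval frames obtained by telescoping appear in the Kaczmarz algorithm \cite{KM} and, in a random setting, in \cite{Tian}. The new part is the analysis. Localization of kernel bases and Cholesky factors is known for quasi-uniform points and Green functions of differential operators \cite{HNW,SSO}. Sharp inverse theorems in $L^2$ likewise assume quasi-uniform points \cite{Wenzel}. For independent points, logarithm-free upper bounds are known for optimal recovery \cite{KS} and, by leave-one-out arguments, for the mean square error of ridge regression \cite{MR}. Our estimates are two-sided and hold for each signal in $L^p$. They allow nonlocal operators, rough densities and fractal domains. We borrow norm-controlled inversion from \cite{Jaffard,GK}, and the comparison of resolvents on growing balls from the theory of random Schr\"odinger operators \cite{FrSp}.

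Section \ref{sec:setting} fixes the continuous frame and the assumptions. Section \ref{sec:frame} builds the discrete frame, for an arbitrary bounded kernel, and Section \ref{sec:examples} gives examples. Localization is proved in Section \ref{sec:loc}. Section \ref{sec:besov} contains our main result, Theorem \ref{thm:main}, followed by the logarithmic threshold and by sparse approximation. Section \ref{sec:numeric} derives the Cholesky formula. Auxiliary lemmata are collected at the end.

\begin{table}[H]
\caption*{Notation}\vspace{-8pt}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l l}
symbol & definition\\ \hline
$\ang{\cdot,\cdot}$, $\|\cdot\|$ & inner product and norm of $\hh$\\
$\|\cdot\|_p$, $p'$ & norm of $L^p=L^p(\rho)$, conjugate exponent\\
$B(x,h)$ & closed ball\\
$D_h(x,y)$ & $1+\dist(x,y)/h$\\
$\om_h^\beta(x,y)$ & $h^{-d}D_h(x,y)^{-\beta}$\\
$\om*g(x)$ & $\int\om(x,y)g(y)\dd\rho(y)$\\
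$g^*(x)$ & $\sup_{B(x,h)}|g|$, for the scale $h$ in use\\
$X\lesssim Y$ & $X\le CY$, with $C$ independent of signals, scales and points\\
$X\asymp Y$ & $X\lesssim Y\lesssim X$\\ \hline
\end{tabular}
\end{table}

\section{Setting}\label{sec:setting}

Let $\rho$ be a Borel probability measure of full support on a locally compact, second countable space $\xx$. Let $K$ be a real, bounded, continuous, positive semi-definite kernel, with reproducing kernel Hilbert space $\hh$, and write $K_x=K(\cdot,x)$. For a finite positive measure $\nu$, set
\[
 T_\nu f=\int f(y)K_y\dd\nu(y),\qquad R_\nu=(I+T_\nu)^{-1},\qquad r_\nu(x,y)=\ang{R_\nu K_x,K_y}.
\]
Then $r_\nu$ is the reproducing kernel of $\hh$ for the norm $\|u\|_\nu^2=\|u\|^2+\int u^2\dd\nu$. In particular,
\begin{equation}\label{eq:rk}
 r_\nu(x,x)=\sup_{\|u\|_\nu\le1}u(x)^2,\qquad \int r_\nu(x,y)^2\dd\nu(y)\le r_\nu(x,x).
\end{equation}
The formula $R_\nu f=f-\int r_\nu(\cdot,y)f(y)\dd\nu(y)$ inverts $I+T_\nu$ on all $\nu$-integrable Borel functions. For $f$ integrable with respect to $\mu+\nu$, we have the resolvent identity
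\begin{equation}\label{eq:res}
 R_\nu f(x)=R_\mu f(x)+\int r_\nu(x,y)\,R_\mu f(y)\dd(\mu-\nu)(y).
\end{equation}
When the two measures differ by one atom, it gives
\begin{equation}\label{eq:step}
 R_{\mu+v\delta_x}f=R_\mu f-\frac{R_\mu f(x)}{1/v+r_\mu(x,x)}\;r_\mu(\cdot,x).
\end{equation}

Write $T=T_\rho$, and for $t\ge0$ let
\[
 W_t=R_{t\rho}=(I+tT)^{-1},\qquad \psi_{t,x}=W_tK_x=r_{t\rho}(\cdot,x).
\]
These are the Tikhonov wavelets of \cite{MCW}, with a continuous scale parameter, and $W_tf(x)=\ang{f,\psi_{t,x}}$ is the wavelet transform. Since $\int_0^\infty\lambda(1+t\lambda)^{-2}\dd t=1$ for $\lambda>0$,
\begin{equation}\label{eq:cont}
 \|f\|^2=\int_0^\infty\!\!\int_\xx|\ang{f,\psi_{t,x}}|^2\dd\rho(x)\dd t,\qquad f\in\hh.
\end{equation}

Section \ref{sec:frame} needs nothing more. In Sections \ref{sec:loc} and \ref{sec:besov}, and in the lemmata, we assume that the continuous wavelets are localized. Precisely, for some $d>0$, $s>d$ and $M>d$:
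\begin{enumerate}[label=(A\arabic*)]
\item $\xx$ is a compact metric space, and $\rho(B(x,h))\asymp h^d$ for $0<h\le1$;
\item $t\,|\psi_{t,x}(y)|\lesssim\om_h^M(x,y)$ for all $t>0$, where $h=t^{-1/s}$;
\item $T$ is injective on $L^2$.
\end{enumerate}
For $t\le1$, (A2) is automatic. We always link $t$ and $h$ by $h=t^{-1/s}$.

By (A2), the operators $W_t$ are uniformly bounded on $L^p$ for $1\le p\le\infty$. By (A3), they tend strongly to zero on $L^2$ as $t\to\infty$, and hence on $L^p$ for all $p<\infty$. By \eqref{eq:res},
\begin{equation}\label{eq:slow}
 \|W_tf\|_p\asymp\|W_{t'}f\|_p\qquad\text{if } t\asymp t'.
\end{equation}
For $1\le p<\infty$ and $0<\sigma<s$, the Besov space $\bb^\sigma_p$ consists of the $f\in L^p$ with
\[
 \|f\|_{\bb^\sigma_p}^p=\sum_{j\ge0}2^{j\sigma p/s}\|W_{2^j}f\|_p^p<\infty .
\]
The identity $tTW_t=I-W_t$ gives $\|W_tf\|_p\asymp\inf_u\{\|f-Tu\|_p+t^{-1}\|u\|_p\}$. Thus $\bb_p^\sigma$ is the real interpolation space $(L^p,TL^p)_{\sigma/s,p}$.

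\section{Frame construction}\label{sec:frame}

Let $x_1,x_2,\dots$ be independent samples of $\rho$. Fix weights $w_n>0$, and put
\[
 t_n=\sum_{i\le n}w_i,\qquad \nu_n=\sum_{i\le n}w_i\delta_{x_i},\qquad R_n=R_{\nu_n},\qquad r_n=r_{\nu_n},
\]
with $R_0=I$. In \cite{MCW}, each sample is used at every scale. We attach the sample $x_n$ to a single scale, and filter it with the samples that precede it:
\begin{equation}\label{eq:def}
 \hpsi_n=a_nR_{n-1}K_{x_n},\qquad a_n=\big(1/w_n+r_{n-1}(x_n,x_n)\big)^{-1/2}.
\end{equation}
Thus $\hpsi_n\in\spn\{K_{x_i}\}_{i\le n}$, and later samples do not change it. Define
\[
 e_n(f)=R_{n-1}f(x_n),\qquad c_n(f)=a_ne_n(f).
\]
For $f\in\hh$ we have $c_n(f)=\ang{f,\hpsi_n}$. The definition also makes sense for $f\in L^1$, since two representatives of $f$ have almost surely the same coefficients. Iterating \eqref{eq:step}, we get
\begin{equation}\label{eq:tele}
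 \sum_{n\le N}c_n(f)\hpsi_n=f-R_Nf .
\end{equation}

\begin{prop}\label{prop:frame}
If $t_n\to\infty$, then $(\hpsi_n)_{n\ge1}$ is almost surely a Parseval frame of $\hh$.
\end{prop}
\begin{proof}
For a nonempty open set $O$,
\[
 \E e^{-\nu_n(O)}=\prod_{i\le n}\big(1-\rho(O)(1-e^{-w_i})\big)\to0 .
\]
Hence, almost surely, $\nu_n(O)\to\infty$ for all $O$ in a countable base. Fix such a sample sequence and any $f\in\hh$. The positive operators $R_n$ decrease, so $R_nf$ converges to some $u$ in $\hh$, and therefore uniformly. Since $\int(R_nf)^2\dd\nu_n\le\ang{R_nf,f}\le\|f\|^2$, the continuous function $u$ vanishes. Now take the inner product of \eqref{eq:tele} with $f$.
\end{proof}

As in \cite{MCW}, the discrete wavelets are not literal samples of the continuous ones. However, for small weights, $\hpsi_n$ is close to $\sqrt{w_n}\,\psi_{t_{n-1},x_n}$, which is the $n$-th vector in a Monte Carlo quadrature of \eqref{eq:cont}. The proof uses concavity of the Riccati map, as in \cite{Sinopoli}.

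\begin{prop}\label{prop:close}
Suppose $w_n\psi_{t_{n-1},x}(x)\le\eps<1$ for all $n$ and $x$. Then
\[
 \E\|R_nK_x-\psi_{t_n,x}\|^2\le\frac{\eps}{1-\eps}\,\psi_{t_n,x}(x),\qquad
 \E\Big|\frac{w_n}{a_n^2}-1\Big|\le\frac{\eps}{1-\eps}.
\]
\end{prop}
\begin{proof}
Note that $W_{(1-\eps)t}\le W_t/(1-\eps)$. We show by induction that $\E R_n\le W_{(1-\eps)t_n}$. By \eqref{eq:step},
\[
 \ang{R_nf,f}=\min_{c\in\R}\big\{\ang{R_{n-1}(f-cK_{x_n}),f-cK_{x_n}}+c^2/w_n\big\}.
\]
Move the expectation over $x_1,\dots,x_{n-1}$ inside the minimum. With $V=W_{(1-\eps)t_{n-1}}$, we obtain
\begin{align*}
 \E\ang{R_nf,f}&\le\ang{Vf,f}-\int\frac{w_nVf(x)^2}{1+w_n\ang{VK_x,K_x}}\dd\rho(x)\\
 &\le\ang{(V-(1-\eps)w_nVTV)f,f}\le\ang{W_{(1-\eps)t_n}f,f},
\end{align*}
where the last step is $1-z\le(1+z)^{-1}$. This completes the induction and gives the second claim. Since $R_n^{-1}\ge I$ and $\E R_n^{-1}=W_{t_n}^{-1}$,
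\[
 \E(R_n-W_{t_n})^2\le\E\big[(R_n-W_{t_n})R_n^{-1}(R_n-W_{t_n})\big]=\E R_n-W_{t_n},
\]
which gives the first.
\end{proof}

\section{Examples of kernels and weights}\label{sec:examples}

Our assumptions follow from a heat kernel upper bound, and they are stable under rough changes of density.

\begin{prop}\label{prop:heat}
Let $\rho_0$ satisfy \textup{(A1)} and \textup{(A3)}, and let $P=T_{\rho_0}^{-1}$ on $L^2(\rho_0)$. Suppose that, for some $s,M>d$ and all $\tau>0$, the kernel of $e^{-\tau P}$ is bounded in modulus by $C\om^M_{\tau^{1/s}}$. Then \textup{(A1)--(A3)} hold for every $\rho\asymp\rho_0$.
\end{prop}
\begin{proof}
The function $t\,r_{t\rho_0}$ is the kernel of $t(P+t)^{-1}=\int_0^\infty e^{-u}e^{-uP/t}\dd u$. Since $\om^M_{hu^{1/s}}\le\max\{u^{-d/s},u^{(M-d)/s}\}\,\om_h^M$ and $d<s$, (A2) holds for $\rho_0$. Lemma \ref{lem:wiener} transfers it to $\rho$. The other two conditions transfer trivially.
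\end{proof}

\emph{Manifolds.} Let $\xx$ be a closed connected Riemannian manifold of dimension $d$, with normalized volume $\rho_0$. Let $K$ be the kernel of $P^{-1}$, where $P$ is a real, positive definite, classical elliptic pseudodifferential operator of order $s>d$. An example is $P=(I-\Delta)^{s/2}$. By \cite[Theorem 1]{GG}, the kernel of $e^{-\tau P}$ is bounded by $C\tau(\dist(x,y)+\tau^{1/s})^{-d-s}$. So Proposition \ref{prop:heat} applies with $M=d+s$. Here $\hh=H^{s/2}$. For $1<p<\infty$, $TL^p$ is the Sobolev space $H^s_p$, and $\bb^\sigma_p$ is the classical space $B^\sigma_{p,p}$ \cite{Triebel}.

\emph{Ambient kernels.} The previous example includes kernels that can be evaluated without knowing $\xx$. Let $\xx$ be smoothly embedded in $\R^{d'}$, and let $K(x,y)=F(|x-y|)$, where $F$ is the Mat\'ern function of smoothness $(s-d)/2$. For $s=d+1$, this is $F(r)=e^{-r}$. On $\R^d$, the Fourier transform of $F(|\cdot|)$ is a multiple of $(1+|\xi|^2)^{-s/2}$. In a small chart we have $|x-y|=|Qz|$, where $z$ is the difference of the coordinates and $Q=Q(x,y)$ is a smooth positive definite matrix. Hence
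\[
 K(x,y)=c\int_{\R^d}e^{iz\cdot\xi}\,(1+|Q^{-1}\xi|^2)^{-s/2}\det Q^{-1}\dd\xi .
\]
As $K$ is smooth off the diagonal, $T_{\rho_0}$ is classical and elliptic of order $-s$. It is injective, because $F(|\cdot|)$ has a positive Fourier transform on $\R^{d'}$ too. So its inverse is an operator $P$ as above.

\emph{Fractals.} On the Sierpi\'nski gasket, take $P=I-\Delta$. The sub-Gaussian heat kernel bounds \cite{Barlow} give the hypothesis of Proposition \ref{prop:heat} with $d=\log_23$, $s=\log_25$ and every $M>d$.

\medskip
The wavelet $\hpsi_n$ will have width $h_n=t_n^{-1/s}$, and $\xx$ has about $h_n^{-d}$ cells of this size. We therefore call $\eta_n=nh_n^d$ the \emph{redundancy}. From now on we assume
\begin{equation}\label{eq:weights}
 \max_{i\le2n}w_i\lesssim w_n\lesssim t_n/n,\qquad \eta_n\gtrsim1 .
\end{equation}
Then $w_n\asymp t_n/n$ and $\log(t_{n+1}/t_n)\asymp1/n$. Table \ref{tab:w} lists three choices, and any positive multiple of them is allowed. Under (A2), small multiples also satisfy the hypothesis of Proposition \ref{prop:close}, with $\eps$ as small as we wish.

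\begin{table}[H]
\caption{}\label{tab:w}\vspace{-8pt}
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l c c c}
weights & $w_n$ & order of $h_n$ & order of $\eta_n$\\ \hline
constant & $1$ & $n^{-1/s}$ & $n^{1-d/s}$\\
logarithmic & $n^{s/d-1}\log^{-s/d}(n+1)$ & $(\log n/n)^{1/d}$ & $\log n$\\
critical & $n^{s/d-1}$ & $n^{-1/d}$ & $1$\\ \hline
\end{tabular}
\end{table}

\section{Localization}\label{sec:loc}

We will need to delete samples and to condition on them, so we work with a class of measures that is stable under both operations. Let $\nu=\vartheta+\sum_iv_i\delta_{x_i}$, where the sum is finite, and the weights $v_i>0$ and the positive measure $\vartheta$ are deterministic. We call $\nu$ \emph{admissible for $t$} if
\begin{equation}\label{eq:adm}
 1+\sum_iv_i\asymp t,\qquad \max\big\{\vartheta(\xx),\max_iv_i\big\}\le th^d/\eta\quad\text{for some }\eta\gtrsim1 .
\end{equation}
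Since $th^d=t^{1-d/s}$, deleting one sample or freezing its position preserves admissibility, with new constants that depend only on the old ones. By \eqref{eq:weights}, $\nu_k$ is admissible for $t_n$ whenever $n-1\le k\le2n$, with $\eta\asymp\eta_n$.

Fix $0<\delta<(M-d)/2$. Let $Y_\nu(x)$ be the least number $Y\ge1$ such that, for all $y\in\xx$,
\begin{equation}\label{eq:Y}
 t\,|r_\nu(x,y)|\le Y\om_h^{M-\delta}(x,y),\qquad \nu(B(y,h))\le Y\,th^dD_h(x,y)^\delta .
\end{equation}

\begin{thm}\label{thm:loc}
If $\nu$ is admissible for $t$, then $\E Y_\nu(x)^q\le C_q$ for every $1\le q<\infty$, uniformly in $x$ and $t$.
\end{thm}
\begin{proof}
If $\sum_iv_i\le1$, then $t\asymp1$ and $Y_\nu$ is bounded. Otherwise we may assume $t=\sum_iv_i$, because a bounded change of $t$ changes $Y_\nu$ by a bounded factor. Write
\[
 m=\nu/t,\quad D=D_h,\quad \alpha(y)=\big(th^dr_\nu(y,y)\big)^{1/2},\quad \gamma=\frac{M-d}2,\quad \eps=\frac{\delta\gamma}{2M}.
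\]
Note that $\eps\le\gamma/4$.

\emph{Step 1: local models.} Fix $x$. For dyadic $\ell$, let
\[
 \Omega_\ell=\{z:D(x,z)\le\ell\},\qquad m_\ell=m|_{\Omega_\ell}+\rho|_{\Omega_\ell^c}.
\]
Let $C_0\ge1$ be the exponent in Lemma \ref{lem:wiener}. Apply that lemma and Lemma \ref{lem:sample} with $\Lambda$ a large fixed multiple of $\ell^{\eps/C_0}$. Except with probability $C\ell^d\exp(-c\ell^{c})$, for all $y,z$ we have
\begin{equation}\label{eq:good}
 t\,|r_{tm_\ell}(y,z)|\le C\ell^\eps\om_h^M(y,z),\qquad m_\ell(B(y,h))\le C\ell^\eps h^d .
\end{equation}
Let $\ell_0\ge2$ be a dyadic constant, chosen below. Let $\ell_*(x)\ge\ell_0$ be the least dyadic number such that \eqref{eq:good} holds for all dyadic $\ell\ge\ell_*(x)$. By a union bound, all moments of $\ell_*(x)$ are bounded, uniformly in $x$ and $t$.

\emph{Step 2: the diagonal.} Let $\ell\ge\ell_*(x)$, $y\in\xx$ and $\phi=r_{tm_\ell}(\cdot,y)$. For $u\in\hh$, the reproducing property reads
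\[
 u(y)=\ang{u,\phi}+\int_{\Omega_\ell}u\phi\dd\nu+t\int_{\Omega_\ell^c}u\phi\dd\rho .
\]
The first two terms add up to at most $\|u\|_\nu\|\phi\|_{tm_\ell}=\|u\|_\nu\,\phi(y)^{1/2}$. Take the supremum over $\|u\|_\nu\le1$, and use \eqref{eq:rk} and \eqref{eq:good}. This gives
\begin{equation}\label{eq:self}
 \alpha(y)\le C\ell^\eps\Big(1+\int_{\Omega_\ell^c}\om_h^M(y,z)\,\alpha(z)\dd\rho(z)\Big).
\end{equation}
Choose $y=x$ and $\ell=\ell_*(x)$. Since $\ell<D(x,z)$ on $\Omega_\ell^c$,
\[
 \alpha(x)\le C\ell_*(x)^\eps+C\int_{D(x,z)>\ell_0}\om_h^{M-\eps}(x,z)\,\alpha(z)\dd\rho(z).
\]
The kernel in the last term is deterministic, and $C$ does not depend on $\ell_0$. By Lemma \ref{lem:omega}(i), we can choose $\ell_0$ so that this kernel, including the factor $C$, has integral at most $1/2$. The number $S_q=\sup_x(\E\alpha(x)^q)^{1/q}$ is finite, because $r_\nu(x,x)\le K(x,x)$. Minkowski's inequality gives $S_q\le C_q+S_q/2$, so $S_q\le2C_q$. Hence all moments of
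\[
 Z=\ell_*(x)+\om_h^{M-\gamma}*\alpha(x)
\]
are uniformly bounded.

\emph{Step 3: off the diagonal.} We show that $Y_\nu(x)\lesssim Z^2$. Given $y$, let $\ell$ be the least dyadic number with $\ell\ge\ell_*(x)D(x,y)^{2M/\gamma}$. Then
\begin{equation}\label{eq:ell}
 \ell\ge2D(x,y),\qquad \ell^\eps\lesssim ZD(x,y)^\delta,\qquad \ell^{2\eps-\gamma}\le D(x,y)^{-M}.
\end{equation}
In particular $B(y,h)\subset\Omega_\ell$, so \eqref{eq:good} yields $m(B(y,h))\lesssim Zh^dD(x,y)^\delta$. This is the second bound in \eqref{eq:Y}. Since it holds for every $y$, Lemma \ref{lem:omega}(iii) gives $\int\om_h^M(x,z)\dd m(z)\lesssim Z$.

For $z\notin\Omega_\ell$ we have $D(y,z)\ge D(x,z)/2$, so \eqref{eq:self} gives $\alpha(y)\lesssim\ell^\eps Z$. Put $k=th^dr_\nu$. The measures $tm_\ell$ and $\nu$ agree on $\Omega_\ell$. Thus \eqref{eq:res} and \eqref{eq:good} imply
\[
 |k(x,y)|\lesssim\ell^\eps D(x,y)^{-M}+\ell^\eps\int_{\Omega_\ell^c}\om_h^M(x,z)\,|k(z,y)|\dd(\rho+m)(z).
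\]
Since $|k(z,y)|\le\alpha(z)\alpha(y)$, the integral against $\rho$ is at most $\ell^{-\gamma}Z\alpha(y)$. By \eqref{eq:rk}, $\int k(z,y)^2\dd m(z)\le h^d\alpha(y)^2$. So, by Cauchy--Schwarz, the integral against $m$ is at most
\[
 \Big(\ell^{-M}\int\om_h^M(x,z)\dd m(z)\Big)^{1/2}\alpha(y)\lesssim\ell^{-\gamma}Z\alpha(y).
\]
Using \eqref{eq:ell}, we conclude that
\[
 |k(x,y)|\lesssim\ell^\eps D(x,y)^{-M}+\ell^{2\eps-\gamma}Z^2\lesssim Z^2D(x,y)^{\delta-M}.\qedhere
\]
\end{proof}

\section{Besov spaces}\label{sec:besov}

We abbreviate $\om_h=\om_h^{M-2\delta}$, and note that $M-2\delta>d$. Call a random variable $U\ge0$ \emph{tame} if $\E[U^q\mid x_i]\le C_q$ for all $i$ and $q$, with constants that are uniform in all other parameters. Products of tame variables are tame. Since freezing a sample preserves admissibility, Theorem \ref{thm:loc} says that $Y_\nu(x)$ is tame.

We first compare the empirical residual of a fixed signal with the continuous one.

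\begin{prop}[Residuals]\label{prop:mom}
Let $\nu=\sum_iv_i\delta_{x_i}$ be admissible for $t$. Let $1\le p<\infty$, $f\in L^p$ and $g=W_tf$. For every tame $U$ and every $x$,
\begin{equation}\label{eq:upper}
 \E\big[U|R_\nu f(x)|^p\big]\lesssim|g(x)|^p+\om_h*|g|^p(x).
\end{equation}
Moreover, if $t$ exceeds a constant independent of $f$, then
\begin{equation}\label{eq:equiv}
 \E\|R_\nu f\|_p^p\asymp\|W_tf\|_p^p .
\end{equation}
\end{prop}
\begin{proof}
Let $m=\nu/t$ and $Y=Y_\nu(x)$. By \eqref{eq:res},
\begin{equation}\label{eq:path}
 |R_\nu f(x)|\le|g(x)|+Y\int\om_h^{M-\delta}(x,y)\,|g(y)|\dd(\rho+m)(y).
\end{equation}
By Lemma \ref{lem:omega}(iii), the measure $\om_h^{M-\delta}(x,\cdot)(\rho+m)$ has mass $\lesssim Y$. H\"older's inequality then gives
\[
 |R_\nu f(x)|^p\lesssim|g(x)|^p+Y^{2p}\Big(\om_h*|g|^p(x)+\sum_i\frac{v_i}t\,\om_h(x,x_i)|g(x_i)|^p\Big).
\]
Multiply by $U$ and take expectations, conditioning the $i$-th term on $x_i$. This proves \eqref{eq:upper}, and with it the upper bound in \eqref{eq:equiv}.

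For the lower bound, let $\nu^i=\nu-v_i\delta_{x_i}$, $F=\E|R_\nu f|$ and $F_i=\E|R_{\nu^i}f|$. By \eqref{eq:res},
\[
 g=R_\nu f+\int r_{t\rho}(\cdot,y)\,R_\nu f(y)\dd(\nu-t\rho)(y).
\]
By \eqref{eq:step}, $|R_\nu f(x_i)|\le|R_{\nu^i}f(x_i)|$. Since $\nu^i$ is independent of $x_i$, taking expectations yields
\[
 |g|\lesssim F+\om_h*F+\sum_i\frac{v_i}t\,\om_h*F_i .
\]
Using \eqref{eq:step} once more,
\[
 F_i(x)\le F(x)+\frac{v_i}t\int\om_h(x,y)\,\E\big[Y_{\nu^i}(y)\,|R_{\nu^i}f(y)|\big]\dd\rho(y).
\]
Apply \eqref{eq:upper} to $\nu^i$, with exponent $1$, and recall that $v_i/t\lesssim h^d$. We get $\|F_i\|_p\le\|F\|_p+Ch^d\|g\|_p$, and hence $\|g\|_p\le C\|F\|_p+Ch^d\|g\|_p$. For small $h$, the last term can be absorbed. Finally, $\|F\|_p^p\le\E\|R_\nu f\|_p^p$.
\end{proof}

With $N$ equal weights $v_i=t/N$, the function $R_\nu f$ is the residual $f-\sum_{j\le t}\hT_jf$ of the Tikhonov wavelets in \cite{MCW}. So \eqref{eq:equiv} also determines the order of their $L^p$ error, for every signal, up to the resolution $t\asymp N^{s/d}$.

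We now return to \eqref{eq:def}. Taking $t=t_n$ in \eqref{eq:Y}, set
\[
 Y_n=\max\{Y_{\nu_{n-1}}(x_n),\,Y_{\nu_{2n}}(x_n)\}.
\]
Once $x_n$ is frozen, $Y_n$ is a tame function of the other samples. Hence, for every $q\ge0$, Theorem \ref{thm:loc} and \eqref{eq:upper} give
\begin{equation}\label{eq:Yn}
 \E Y_n^q\lesssim1,\qquad \E\big[Y_n^q|e_n(f)|^p\big]\lesssim\|W_{t_n}f\|_p^p .
\end{equation}
Also, $w_nr_{n-1}(x_n,x_n)\lesssim Y_n/\eta_n$, so
\begin{equation}\label{eq:an}
 w_n/Y_n\lesssim a_n^2\le w_n .
\end{equation}
The sequence space $b^\sigma_p$ that corresponds to $\bb^\sigma_p$ is defined by
\[
 \|c\|_{b^\sigma_p}^p=\sum_{n\ge1}\frac1n\,\big|t_n^{\sigma/s}w_n^{-1/2}c_n\big|^p .
\]
Since $nw_n\asymp t_n$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
 \sum_n|c_nc_n'|\lesssim\|c\|_{b^\sigma_p}\|c'\|_{b^{s-\sigma}_{p'}} .
\end{equation}
The next two bounds are deterministic. They hold for every sample sequence.

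\begin{prop}[Analysis and synthesis]\label{prop:path}
Let $1<p<\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $d/p<\sigma<s$, then $\|(Y_n^{-3}c_n(f))_n\|_{b^\sigma_p}\lesssim\|f\|_{\bb^\sigma_p}$ for all $f\in\bb^\sigma_p$, where $f$ is identified with its continuous representative.
\item If $0<\sigma<s-d/p'$, then $\|\sum_nc_n\hpsi_n\|_{\bb^\sigma_p}\lesssim\|(Y_n^3c_n)_n\|_{b^\sigma_p}$ for all finitely supported sequences $c$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Consider a dyadic block $N\le n<2N$. Let $t=t_N$, $h=h_N$, $g=W_tf$ and $G=\om_h*g^*$. Within the block, $t_n\asymp t$ and $w_n\asymp t/N$. By \eqref{eq:path} and Lemma \ref{lem:omega}(iii),
\[
 |e_n(f)|\lesssim Y_n^2\,G(x_n).
\]
Suppose $x_n\in B(z,h)$. By \eqref{eq:Y} for $\nu_{2n}$, this ball contains at most $CY_nNh^d$ samples of the block. Hence, for every $z$, the sum of $Y_n^{-1}$ over the samples of the block in $B(z,h)$ is $\lesssim Nh^d$. Since $G$ varies by a bounded factor on balls of radius $h$,
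\[
 \frac1N\sum_{n=N}^{2N-1}|Y_n^{-3}e_n(f)|^p\lesssim\frac1{Nh^d}\sum_{n=N}^{2N-1}Y_n^{-1}\int_{B(x_n,h)}G^p\dd\rho\lesssim\|G\|_p^p\lesssim\|g^*\|_p^p .
\]
Put $\Phi(t)=t^{\sigma/s}\|W_tf\|_p$. Lemma \ref{lem:besov}(ii) gives
\[
 t^{\sigma/s}\|g^*\|_p\lesssim\sum_{k\ge0}2^{-k(\sigma-d/p)/s}\,\Phi(2^kt).
\]
We have $\log(t_{2N}/t_N)\asymp1$. So, by \eqref{eq:slow}, the $\ell^p$ norm of $\Phi(2^kt_N)$ over dyadic $N$ is $\lesssim\|f\|_{\bb^\sigma_p}$, uniformly in $k$. The claim follows from Minkowski's inequality and \eqref{eq:an}.

(ii) For $u\in L^{p'}$ we have $\int\hpsi_nu\dd\rho=\ang{\hpsi_n,Tu}=c_n(Tu)$. Since $s-\sigma>d/p'$, part (i) and \eqref{eq:holder} give
\[
 \Big|\int u\sum_nc_n\hpsi_n\dd\rho\Big|\lesssim\|(Y_n^3c_n)_n\|_{b^\sigma_p}\,\|Tu\|_{\bb^{s-\sigma}_{p'}} .
\]
Now apply Lemma \ref{lem:besov}(i).
\end{proof}

We can now prove the main result. It covers all the weights in Table \ref{tab:w}, including the critical ones.

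\begin{thm}\label{thm:main}
Assume \textup{(A1)--(A3)} and \eqref{eq:weights}. Then $(\hpsi_n)$ is almost surely a Parseval frame of $\hh$, and it has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For all $n$ and $y$,
\[
 t_n|\hpsi_n(y)|\le Y_n\sqrt{w_n}\;\om_{h_n}^{M-\delta}(x_n,y),
\]
where $\sup_n\E Y_n^q<\infty$ for every $q$.
\item Let $1\le p<\infty$ and $0<\sigma<s$. There is $n_0$ such that, for all $f\in L^p$ and $n\ge n_0$,
\[
 \E|c_n(f)|^p\asymp w_n^{p/2}\,\|W_{t_n}f\|_p^p,\qquad \E\|c(f)\|_{b^\sigma_p}^p\asymp\|f\|_{\bb^\sigma_p}^p .
\]
\item Let $1<p<\infty$, $0<\sigma<s$ and $f\in L^p$. If $f\in\bb^\sigma_p$, then $c(f)\in b^\sigma_p$ almost surely. If $f\notin\bb^\sigma_p$, then $c(f)\notin b^\sigma_p$ almost surely. For $\lambda\ge1$,
\[
 \lambda^{-1}\|f\|_{\bb^\sigma_p}\le\|c(f)\|_{b^\sigma_p}\le\lambda\|f\|_{\bb^\sigma_p}
\]
with probability at least $1-C\lambda^{-p}-C\lambda^{-p'}$.
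\item Let $1<p<\infty$, $0<\sigma<s-d/p'$ and $f\in\bb^\sigma_p$. Almost surely, $\sum_nc_n(f)\hpsi_n$ converges unconditionally to $f$ in $\bb^\sigma_p$.
\end{enumerate}
\end{thm}
\begin{proof}
The frame property is Proposition \ref{prop:frame}. Part (a) follows from \eqref{eq:Y}, \eqref{eq:Yn} and \eqref{eq:an}.

(b) The upper bound for $\E|c_n(f)|^p$ holds for all $n$, by \eqref{eq:Yn} and \eqref{eq:an}. By independence, $\E|e_n(f)|^p=\E\|R_{n-1}f\|_p^p$. So, for large $n$, \eqref{eq:equiv} and Cauchy--Schwarz give
\begin{align*}
 \|W_{t_n}f\|_p^{2p}&\lesssim\E\big[Y_n^{-p/2}|e_n(f)|^p\big]\;\E\big[Y_n^{p/2}|e_n(f)|^p\big]\\
 &\lesssim w_n^{-p/2}\,\E|c_n(f)|^p\;\|W_{t_n}f\|_p^p .
\end{align*}
This is the lower bound. To obtain the second equivalence, sum over $n$, using \eqref{eq:slow} and $\log(t_{n+1}/t_n)\asymp1/n$.

(c) The first assertion and the upper tail follow from (b) and Markov's inequality. Now fix $\theta>0$, and let $A$ be the event $\|c(f)\|_{b^\sigma_p}\le\theta$. For $u\in L^{p'}$, \eqref{eq:tele} gives
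\[
 \int fu\dd\rho=\sum_{n\le N}c_n(f)\,c_n(Tu)+\int u\,R_Nf\dd\rho .
\]
Integrate over $A$ and let $N\to\infty$. The last term disappears, because $\E\|R_Nf\|_p^p\lesssim\|W_{t_N}f\|_p^p\to0$. By \eqref{eq:holder}, and by (b) applied to $Tu$,
\[
 \PP(A)\Big|\int fu\dd\rho\Big|\lesssim\theta\;\E\big[1_A\|c(Tu)\|_{b^{s-\sigma}_{p'}}\big]\lesssim\theta\;\PP(A)^{1/p}\,\|Tu\|_{\bb^{s-\sigma}_{p'}} .
\]
Lemma \ref{lem:besov}(i) now gives $\PP(A)\lesssim(\theta/\|f\|_{\bb^\sigma_p})^{p'}$ for $f\ne0$. This is the lower tail. If $f\notin\bb^\sigma_p$, it says that $\PP(A)=0$ for every $\theta$.

(d) By \eqref{eq:Yn}, $\E\|(Y_n^3c_n(f))_n\|_{b^\sigma_p}^p\lesssim\|f\|^p_{\bb^\sigma_p}$. So, by Proposition \ref{prop:path}(ii), the series almost surely converges unconditionally. Its sum is $f$, by \eqref{eq:tele} and because $\E\|R_Nf\|_p^p\to0$.
\end{proof}

The signals need not be continuous, even though the coefficients are computed from point values. On a manifold, the upper limit in (d) cannot be raised, since $K_x\in B^\sigma_{p,p}$ only for $\sigma<s-d/p'$.

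The exceptional events in (c) and (d) depend on $f$. The next result determines when they can be made independent of it.

\begin{thm}\label{thm:log}
Assume \textup{(A1)--(A3)} and \eqref{eq:weights}. If $\liminf\eta_n/\log n>0$, then the following statement holds almost surely: for all $1<p<\infty$, all $d/p<\sigma<s-d/p'$ and all $f\in\bb^\sigma_p$,
\[
 \|c(f)\|_{b^\sigma_p}\asymp\|f\|_{\bb^\sigma_p},\qquad f=\sum_nc_n(f)\hpsi_n\ \text{ unconditionally in }\bb^\sigma_p,
\]
with constants that may depend on the realization but not on $f$. In the manifold examples of Section \ref{sec:examples}, if $\liminf\eta_n/\log n=0$, then this statement almost surely fails.
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:sample} to $\nu_n$, with $\ell\asymp1/h_n$ so large that $\Omega_\ell=\xx$. Then $\ell^d\lesssim n$. If $\eta_n\gtrsim\log n$ and $\Lambda$ is a large constant, the failure probabilities are summable. By Borel--Cantelli and Lemma \ref{lem:wiener}, $\sup_nY_n<\infty$ almost surely. Analysis and synthesis are then bounded, by Proposition \ref{prop:path}. Their composition is the identity on $TL^p\subset\hh$, by Proposition \ref{prop:frame}. This subspace is dense in $\bb^\sigma_p$, since $f-W_tf\in TL^p$ and $\|W_tf\|_{\bb^\sigma_p}\to0$ by dominated convergence.

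For the converse, let $\varrho_n=c(\log n/n)^{1/d}$ with $c$ small. There are $\gtrsim n/\log n$ disjoint balls of radius $\varrho_n$, and each of them misses $x_1,\dots,x_n$ with probability at least $n^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, some ball is missed with probability tending to $1$. Choose a sparse subsequence along which $\eta_n/\log n\to0$. By Borel--Cantelli, almost surely some ball is missed for every large $n$ in this subsequence.

Let $f$ be a standard smooth bump, rescaled to such a ball. By \eqref{eq:step}, $c_k(f)=0$ for $k\le n$. Fix $s/2<\sigma<s-d/2$. Parseval's identity and the scaling of Sobolev norms give
\[
 \|c(f)\|_{b^\sigma_2}^2\asymp\sum_{k>n}t_k^{2\sigma/s-1}c_k(f)^2\ge h_n^{s-2\sigma}\|f\|^2\asymp(\varrho_n/h_n)^{2\sigma-s}\,\|f\|_{\bb^\sigma_2}^2 .
\]
But $(\varrho_n/h_n)^d\asymp\log n/\eta_n\to\infty$ along the subsequence.
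\end{proof}

At bounded redundancy, the discretization also preserves sparsity. Let $\phi_{t,y}=(th^d)^{1/2}\psi_{t,y}$ for $t\ge1$. By (A2), these vectors are bounded in $\hh$.

\begin{prop}[Sparse approximation]\label{prop:sparse}
In the setting of Theorem \ref{thm:main}, let $\eta_n\asymp1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $1<\tau<2$, $\sigma=s/2+d(1/\tau-1/2)$ and $f\in\hh$. Then $c(f)\in\ell^\tau$ almost surely if and only if $f\in\bb^\sigma_\tau$.
\item Let $\max\{d/M,\,2d/(s+d)\}<\tau\le1$. Let $f=\sum_kb_k\phi_k$, where $b\in\ell^\tau$ and each $\phi_k$ is of the form $\phi_{t,y}$. Then $\E\|c(f)\|_{\ell^\tau}^\tau\lesssim\|b\|_{\ell^\tau}^\tau$.
\end{enumerate}
Whenever $c(f)\in\ell^\tau$, the terms with the $N$ largest coefficients approximate $f$ in $\hh$ with error at most $\|c(f)\|_{\ell^\tau}N^{1/2-1/\tau}$.
\end{prop}
\begin{proof}
In (i) we have $b^\sigma_\tau=\ell^\tau$, so Theorem \ref{thm:main}(c) applies. For (ii), subadditivity of $|\cdot|^\tau$ reduces the claim to a single vector $f=\phi_{t',y}$. Choose $\delta$ with $(M-2\delta)\tau>d$, and write $t=t_n$, $h=h_n$. The identity $W_t\psi_{t',y}=W_{t'}\psi_{t,y}$ lets us put the larger parameter on the wavelet. Then (A2) and Lemma \ref{lem:omega}(ii) give
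\[
 |W_tf|\lesssim\frac{(t'h'^d)^{1/2}}{\max\{t,t'\}}\,(\om_h+\om_{h'})(\cdot,y).
\]
By \eqref{eq:upper} with $p=1$ and Lemma \ref{lem:omega}(ii), $\E|R_{n-1}f|$ obeys the same bound. Now use Jensen's inequality, $w_n\asymp th^d$ and $n\asymp h^{-d}$:
\[
 \E|c_n(f)|^\tau\lesssim\frac{(th^d\,t'h'^d)^{\tau/2}}{\max\{t,t'\}^\tau}\max\{h,h'\}^{d(1-\tau)}
 \lesssim\frac1n\min\Big\{\frac h{h'},\frac{h'}h\Big\}^{(s+d)\tau/2-d}.
\]
The last exponent is positive, so the sum over $n$ is bounded. The final assertion holds because synthesis in a Parseval frame is a contraction from $\ell^2$ to $\hh$.
\end{proof}

\section{Numerical implementation}\label{sec:numeric}

Let $\VL$ be the $N\times N$ lower triangular matrix with entries $\VL[n,n]=1/a_n$ and $\VL[n,k]=\hpsi_k(x_n)$ for $k<n$. Evaluating \eqref{eq:tele}, with $n-1$ terms, at the point $x_n$ gives
\[
 f(x_n)=\sum_{k\le n}\VL[n,k]\,c_k(f).
\]
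Note that $c_k(K_y)=\hpsi_k(y)$. The choice $f=K_{x_j}$ with $j>n$ therefore yields $K(x_n,x_j)=(\VL\VL^\top)[n,j]$. On the diagonal,
\[
 (\VL\VL^\top)[n,n]=K(x_n,x_n)-r_{n-1}(x_n,x_n)+a_n^{-2}=K(x_n,x_n)+1/w_n .
\]
Hence the first $N$ wavelets and coefficients are obtained from the matrix $\VK[i,k]=K(x_i,x_k)$ in two steps:
\begin{enumerate}[label=\arabic*.]
\item compute the Cholesky factorization $\VK+\diag(1/w_n)=\VL\VL^\top$;
\item set $(c_n(f))_n=\VL^{-1}(f(x_n))_n$ and $(\hpsi_n(y))_n=\VL^{-1}(K(x_n,y))_n$.
\end{enumerate}
A new sample appends one row to $\VL$. The only geometric input is the ratio $s/d$ in the critical weights. If only a number $1\le\beta\le s/d$ is known, the weights $w_n=n^{\beta-1}$ still satisfy \eqref{eq:weights}.

\section*{Lemmata}

Throughout, $h\lesssim1$.

\begin{lem}\label{lem:omega}
Let $\beta>d$, $\ell\ge1$ and $h'\le h$, and let $\mu$ be a positive measure.
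\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\mu(B(z,h))\le\Lambda h^d$ for all $z$, then
\[
 \mu\{D_h(x,\cdot)\le\ell\}\lesssim\Lambda(\ell h)^d,\qquad \int_{D_h(x,\cdot)\ge\ell}\om_h^\beta(x,\cdot)\dd\mu\lesssim\Lambda\ell^{d-\beta}.
\]
\item We have $\om_{h'}^\beta\le(h/h')^d\om_h^\beta$ and $\int\om_h^\beta(x,z)\,\om_{h'}^\beta(z,y)\dd\rho(z)\lesssim\om_h^\beta(x,y)$.
\item If $\mu(B(z,h))\le\Lambda h^dD_h(x,z)^\delta$ for all $z$, then, for continuous $g$,
\[
 \int\om_h^\beta(x,y)|g(y)|\dd\mu(y)\lesssim\Lambda\;\om_h^{\beta-\delta}*g^*(x).
\]
\end{enumerate}
\end{lem}
\begin{proof}
By (A1), a ball of radius $\ell h$ is covered by $\lesssim\ell^d$ balls of radius $h$. Summing over dyadic annuli gives (i). The first bound in (ii) is immediate, and so is the second when $\dist(x,y)\le h$. Otherwise, for each $z$ one of the two factors is $\lesssim\om_h^\beta(x,y)$, and both factors have bounded integral. For (iii), integrate
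\[
 \om_h^\beta(x,y)|g(y)|\lesssim h^{-d}\int_{B(y,h)}\om_h^\beta(x,z)\,g^*(z)\dd\rho(z)
\]
against $\mu$, and exchange the integrals.
\end{proof}

For $\Lambda\ge2$, call a positive measure $m$ \emph{$\Lambda$-regular} at scale $h$ if
\begin{equation}\label{eq:reg}
 \sup_zm(B(z,h))\le\Lambda h^d,\qquad I+tT\le\Lambda(I+tT_m).
\end{equation}
The following is a version, for measures, of Jaffard's lemma with polynomial norm control \cite{Jaffard,GK}.

\begin{lem}\label{lem:wiener}
There is $C_0=C_0(d,M)\ge1$ such that $t\,|r_{tm}|\lesssim\Lambda^{C_0}\om_h^M$ for every $m$ that is $\Lambda$-regular at scale $h$.
\end{lem}
\begin{proof}
In this proof, $X\preceq Y$ means $X\lesssim\Lambda^CY$ for some $C=C(d,M)$. Let $\mu=h^{-d}(\rho+m)$, and write $h^{-d}(m-\rho)=b\mu$ with $|b|\le1$. Set $k=th^dr_{t\rho}$ and $\tilde k=th^dr_{tm}$. Let $A$ and $\tilde A$ be the integral operators, with respect to $\mu$, with kernels $k(x,z)b(z)$ and $\tilde k(x,z)b(z)$. Fix $y$ and put $u=\tilde k(\cdot,y)$. By \eqref{eq:res},
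\[
 (I+A)u=k(\cdot,y),\qquad (I-\tilde A)(I+A)=I .
\]
Let $S:\hh\to L^2(\mu)$ be the restriction map, so that $S^*S=T_\mu$. The operator with kernel $\tilde k$ is $th^dSR_{tm}S^*$. By \eqref{eq:reg}, its norm is
\[
 \big\|R_{tm}^{1/2}(tT+tT_m)R_{tm}^{1/2}\big\|\le\Lambda+1 .
\]
Thus $I-\tilde A$ has norm $\preceq1$ on $L^2(\mu)$.

Write $\ang x=D_h(x,y)$ and $u_\beta=\ang\cdot^\beta u$, and fix $0<\theta<\min\{1,M-d\}$. For $0\le\beta\le M$,
\[
 |\ang x^\beta-\ang z^\beta|\le CD_h(x,z)^\theta\ang z^{\beta-\theta}+\ang x^\beta\,1_{\ang x>2\ang z}.
\]
Indeed, $|\lambda^\beta-1|\le C|\lambda-1|^\theta$ for $0<\lambda\le2$. If $\ang x>2\ang z$, then $D_h(x,z)\ge\ang x/2$. Commuting $A$ with the weight and using (A2), we get
\begin{equation}\label{eq:comm}
\begin{split}
 |(I+A)u_\beta(x)|\lesssim{}&\ang x^{\beta-M}\Big(1+\int_{\ang z\le\ang x}|u|\dd\mu\Big)\\
 &+\int D_h(x,z)^{\theta-M}|u_{\beta-\theta}(z)|\dd\mu(z).
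\end{split}
\end{equation}
By Lemma \ref{lem:omega}(i) and Schur's test, the last integral operator has norm $\preceq1$, both on $L^2(\mu)$ and for the supremum norm.

We claim that $\|u_\beta\|_{L^2(\mu)}\preceq1$ for each fixed $\beta<M-d/2$. This holds for $\beta\le0$, since $u=(I-\tilde A)k(\cdot,y)$. Let $\beta>0$, and suppose it holds for $\beta-\theta$. By Cauchy--Schwarz, the first term in \eqref{eq:comm} is
\[
 \preceq\ang x^{\beta-M+(d/2-\beta+\theta)_+}\log(2\ang x).
\]
The exponent equals $\max\{\beta-M,\,d/2+\theta-M\}<-d/2$, so this function has norm $\preceq1$ in $L^2(\mu)$. Applying $I-\tilde A$ proves the claim, in boundedly many steps.

Take $\beta=M/2$, which lies strictly between $d/2$ and $M-d/2$. Cauchy--Schwarz gives $\int|u|\dd\mu\preceq1$, uniformly in $y$. Since $\tilde k$ is symmetric, $I-\tilde A$ has norm $\preceq1$ for the supremum norm too. Hence $\sup|u_\beta|\preceq1$ for $\beta\le0$. For $0<\beta\le M$, \eqref{eq:comm} gives $\sup|u_\beta|\preceq1+\sup|u_{\beta-\theta}|$. After boundedly many steps, we reach $\sup|u_M|\preceq1$.
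\end{proof}

\begin{lem}\label{lem:sample}
Let $\nu$ satisfy \eqref{eq:adm} with $t=\sum_iv_i\ge1$, and let $m=\nu/t$. For $\ell\ge1$, let $\Omega_\ell=\{D_h(x,\cdot)\le\ell\}$ and $m_\ell=m|_{\Omega_\ell}+\rho|_{\Omega_\ell^c}$. If $\Lambda$ exceeds a constant, then $m_\ell$ is $\Lambda$-regular at scale $h$ with probability at least $1-C\ell^d\exp(-c\eta\Lambda^{d/s})$.
\end{lem}
\begin{proof}
There is a family of $\lesssim\ell^d$ balls of radius $2h$ such that every ball of radius $h$ meeting $\Omega_\ell$ lies in one of them. For a ball $B$ of this family, $S=\eta h^{-d}m(B)$ is a sum of independent variables in $[0,1]$, and $\E S\lesssim\eta$. Since $\E e^S\le e^{2\E S}$, we have $\PP(S>\eta\Lambda/2)\le e^{-\eta\Lambda/4}$ for large $\Lambda$. Together with (A1), a union bound gives the first condition in \eqref{eq:reg}.

For the second condition, we use the Bernstein inequality \cite[Theorem 7.7.1]{Tropp}. Let $X_i\le\eps I$ be independent centered self-adjoint matrices, with $\sum_i\E X_i^2\le V$ and $v=\|V\|$. Then, for $z\ge\sqrt v+\eps/3$,
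\[
 \PP\Big(\lambda_{\max}\Big(\sum_iX_i\Big)>z\Big)\le\frac{4\tr V}v\exp\Big(-\frac{z^2/2}{v+\eps z/3}\Big).
\]
Let $\tau=2t/\Lambda\le t$, and set
\[
 \xi_i=\frac{\tau v_i}t\,1_{\Omega_\ell}(x_i)\;W_\tau^{1/2}K_{x_i}\otimes W_\tau^{1/2}K_{x_i}.
\]
By (A2), $\tau\ang{W_\tau K_y,K_y}\lesssim\tau^{d/s}$. Therefore, with $\eps=C/(\eta\Lambda^{d/s})$,
\[
 0\le\xi_i\le\eps I,\qquad \sum_i\E\xi_i\le\tau TW_\tau\le I,\qquad \tr\sum_i\E\xi_i\lesssim\tau^{d/s}\rho(\Omega_\ell)\lesssim\ell^d .
\]
Take $X_i=\E\xi_i-\xi_i$, $z=1/2$ and $V=\eps(\sum_i\E\xi_i+e\otimes e)$, where $e$ is a unit vector. Then $\eps\le v\le2\eps$. Apply the inequality to the compressions to increasing finite-dimensional subspaces that contain $e$ and exhaust $\hh$. We obtain $\sum_i\xi_i\ge\sum_i\E\xi_i-I/2$, except with probability $C\ell^de^{-c/\eps}$. Multiplying on both sides by $W_\tau^{-1/2}$, we find $\tau T_{m_\ell}\ge\tau T-(I+\tau T)/2$. Hence
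\[
 I+tT_{m_\ell}\ge I+\tau T_{m_\ell}\ge\tfrac12(I+\tau T)\ge\Lambda^{-1}(I+tT).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:besov}
Let $1<p<\infty$, $0<\sigma<s$ and $f\in L^p$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Whether or not the left side is finite,
\[
 \|f\|_{\bb^\sigma_p}\lesssim\sup\Big\{\int fu\dd\rho:\ u\in L^{p'},\ \|Tu\|_{\bb^{s-\sigma}_{p'}}\le1\Big\}.
\]
\item If $f\in\bb^\sigma_p$ and $\sigma>d/p$, then $f$ has a continuous representative, and for it
\[
 \|(W_tf)^*\|_p\lesssim\sum_{k\ge0}2^{kd/(sp)}\|W_{2^kt}f\|_p .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $\theta=\sigma/s$. Consider finite sums $u=\sum_j2^{j\theta}W_{2^j}u_j$ with $\sum_j\|u_j\|_{p'}^{p'}\le1$. Since $W_t$ is symmetric, the supremum of $\int fu\dd\rho$ over such $u$ is $\|f\|_{\bb^\sigma_p}$. Since $tTW_t=I-W_t$, the operator $W_{2^k}TW_{2^j}$ has norm $\lesssim2^{-\max\{j,k\}}$ on $L^{p'}$. Thus
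\[
 2^{k(1-\theta)}\|W_{2^k}Tu\|_{p'}\lesssim\sum_j2^{-\min\{\theta,1-\theta\}|j-k|}\,\|u_j\|_{p'} ,
\]
and Young's inequality gives $\|Tu\|_{\bb^{s-\sigma}_{p'}}\lesssim1$.

(ii) Let $g_k=W_{2^kt}f$. By \eqref{eq:res}, $g_k-g_{k+1}$ is continuous. By (A2), H\"older's inequality and Lemma \ref{lem:omega}(ii),
\[
 |g_k-g_{k+1}|^p\lesssim\om^M_{2^{-k/s}h}*|g_k|^p\le2^{kd/s}\,\om_h^M*|g_k|^p .
\]
The right side is at most $2^{kd/s}h^{-d}\|g_k\|_p^p$, so $\sum_k(g_k-g_{k+1})$ converges uniformly. Its sum equals $g_0$ almost everywhere, because $g_k\to0$ in $L^p$. Since $f-g_0\in\hh$, this provides the continuous representative. The right side also varies by a bounded factor on balls of radius $h$. Hence $\|(g_k-g_{k+1})^*\|_p\lesssim2^{kd/(sp)}\|g_k\|_p$, and we sum over $k$.
\end{proof}

\end{document}
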